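# On the Repeatability of Under-tuned Super-Twisting Sliding Mode Control Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** An under-tuned super-twisting loop cannot cancel a periodic perturbation, and its error need not settle on a single limit cycle. This paper determines how far from a limit cycle the error can remain. For all positive gains $k_1,k_2$ and every bounded $T$-periodic perturbation, the discontinuous loop has a $T$-periodic solution, and the asymptotic distance of any error trajectory from it is at most $(19k_2T/k_1)^2$. The bound involves neither the magnitude nor the rate of the perturbation. For every tuning, it is attained up to an absolute constant factor by a smooth perturbation. For perturbations with rate bound $L>k_2$, the widest $T$-periodic response is shown to be produced by the triangular wave. Its width is at most $(k_2+L)T^2/32$. Together, these results give accuracy guarantees that do not presuppose convergence to a limit cycle.

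*Keywords:* Super-twisting sliding mode control; periodic perturbations; repeatability; averaging; tuning

## 1 Introduction

The super-twisting controller [1] rejects Lipschitz perturbations in finite time with a continuous control signal. Its gains can be selected by means of strict Lyapunov functions [2] or of a necessary and sufficient criterion [3]. In both cases, the integral gain $k_2$ has to exceed the bound $L$ on the perturbation rate. Friction at motion reversals can make this impractical.

Papageorgiou and Edwards [4] proposed to operate the loop with $k_2<L$ when the perturbation is $T$-periodic. They applied averaging to a regularised model and argued that, for small $T$ and suitable gains, the trajectories approach a limit cycle of period $T$. They then bounded the width of that cycle by $(k_2+L)T^2/8$. Experiments on an industrial motor were reported in [5]. The accuracy estimates in both studies presuppose that the cycle is reached. For the discontinuous loop this cannot be taken for granted: Section 5 shows that, for every tuning and every period, some smooth perturbation produces two different periodic responses.

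This raises a question of practical relevance. Machine tools are specified by their repeatability as well as their accuracy. An error that recurs in every cycle and every run can be recorded and accounted for, whereas the remainder cannot. *How large can the non-repeatable part of the error be, and does it grow with the perturbation?*

Existing tools do not appear to answer this question. Input-to-state estimates based on homogeneity [6] bound the whole error by a quantity that grows with the perturbation. Dither theory [7] has been extended to discontinuous feedback in [8], with an approximation error of order $T$, but under a regularity assumption on the amplitude distribution of the periodic signal. Multipliers with delays equal to multiples of the period [9,10] certify convergence to a periodic response of a Lurye system when a frequency condition holds. The present analysis shares with [9,10] the combination of monotonicity and a shift by one period. It shares the use of moving averages with [11].

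The main contribution of this paper is that the non-repeatable error has a bound that is independent of the perturbation. Specifically:

- For all positive gains and all bounded $T$-periodic perturbations, every error trajectory is asymptotically within $(19k_2T/k_1)^2$ of every $T$-periodic one (Proposition 3).
- For all gains, this bound is optimal up to an absolute constant factor (Proposition 6).
- Under a rate bound $L>k_2$, the exact worst-case width of the $T$-periodic responses is found. The constant $1/8$ of [4] improves to $1/32$, which is the best constant valid for all gains (Proposition 4). A two-sided estimate of the worst ultimate error over all solutions follows (Proposition 5).

Section 2 describes the loop and Section 3 proves the repeatability bound. Section 4 treats accuracy and tuning. Section 5 constructs the examples that show sharpness, and Section 6 concludes.

## 2 Preliminaries

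Write $\lceil x\rfloor^{1/2}=|x|^{1/2}\operatorname{sgn}(x)$ and $x_+=\max(x,0)$. Let $\operatorname{Sgn}$ be the signum function with $\operatorname{Sgn}(0)=[-1,1]$. The closed loop of [4] is

$$
\dot x=-k_1\lceil x\rfloor^{1/2}+z+d(t),\qquad \dot z=-k_2s,\qquad s\in\operatorname{Sgn}(x), \tag{1}
$$

where $x$ is the control error and $z$ is the integrator state. The states used in [4] are $x_1=x$ and $x_2=z+d$. Solutions are locally absolutely continuous and satisfy (1) almost everywhere, in the sense of Filippov. Their uniqueness is not assumed.

**Assumption 1.** The constants $k_1,k_2,T$ are positive, and $d$ is bounded, measurable and $T$-periodic.

This assumption holds throughout. It admits discontinuous perturbations, such as square waves. Define

$$
\kappa\triangleq k_2T/k_1 .
$$

An *excursion* of a continuous function is a bounded maximal open interval on which the function does not vanish. The following elementary facts will be used.

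1. System (1) is invariant under a simultaneous change of sign of $x,z,d$. For $\sigma>0$, it is also invariant under replacing $(x,z,d)(t)$ by $(\sigma^2x,\sigma z,\sigma d)(t/\sigma)$. This scaling preserves the gains and the rate bound, and it multiplies the period by $\sigma$.
2. A $T$-periodic solution $(p,z_p)$, with switching signal $s_p$, satisfies $\int_0^Ts_p\,dt=0$. Hence $p$ has a zero, and its excursions last at most $T/2$.
3. The right-hand side of $\dot X=-k_1\sqrt{X_+}+v(t)$ is nonincreasing in $X$. Its solutions are therefore unique in forward time, and depend continuously and monotonically on $v$ and on the initial value.

## 3 Closed-loop system analysis

The idea is to take an exact periodic solution as the reference and to average only the deviation from it. The first Proposition provides that reference. Its proof is standard.

**Proposition 1.** *All solutions of (1) are bounded in forward time, and at least one is $T$-periodic.*

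**Proof.** For $0<\delta\le1$, put $\varrho=(x^2+\delta^2)^{1/2}$. In (1), replace $s$ by $x/\varrho$, $\lceil x\rfloor^{1/2}$ by $x/\sqrt\varrho$, and $d$ by a mollification $d_\delta$. Let $\delta=0$ stand for (1) itself. With $E=z^2/2+k_2\varrho$, one has almost everywhere

$$
\dot E\le-k_1k_2\sqrt\varrho+C,\qquad \frac{d}{dt}(xz)\ge\frac{z^2}{2}-\Big(\frac{k_1^2}{2}+k_2\Big)\varrho-C|z| .
$$

Here and below, the positive constants $c,C$ are independent of $\delta\in[0,1]$. Note that $\sqrt{E\varrho}\ge\sqrt{k_2}\,\varrho$ and $|xz|\le CE^{3/2}$. For small $\eta>0$, the function $V=E^{3/2}-\eta xz$ is therefore comparable to $E^{3/2}$ and satisfies $\dot V\le-cE+C\sqrt E$. Thus all solutions enter and remain in a bounded set that does not depend on $\delta$.

Massera's theorem [12] states that a smooth $T$-periodic planar system has a $T$-periodic solution if all its solutions exist in forward time and one of them is bounded. It gives a periodic solution for each $\delta>0$. These solutions are uniformly bounded and uniformly Lipschitz. Along a sequence $\delta\to0$ they converge uniformly, while $x/\varrho$ converges weak-$*$ to a selection of $\operatorname{Sgn}(x)$. The limit solves (1). ∎

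The next Proposition concerns an auxiliary system with unit damping and a monotone periodic restoring term. It compares one excursion with the averaged potential. The error in this comparison is at most the impulse $\varepsilon$ that the restoring term can deliver in one period.

**Proposition 2.** *Let $G(\theta,u)\ge0$ be measurable and $\Theta$-periodic in $\theta$ and convex in $u$, with $G(\theta,0)=0$. Suppose that its slopes on $u>0$ are at most $g(\theta)$, where $g$ is $\Theta$-periodic and $\int_0^\Theta g\,d\theta=\varepsilon<\infty$. Define*

$$
U(u)=\frac1\Theta\int_0^\Theta G(\theta,u)\,d\theta,\qquad S(u)=\sqrt{2U(u)} .
$$

*Let $u,\zeta$ be absolutely continuous on $[\theta_0,\theta_1]$, with $u$ positive in the interior and zero at the ends. Suppose that almost everywhere*

$$
u'\le\zeta-u,\qquad -\zeta'\in\partial_uG(\theta,u).
$$

*Put $K=\max u$, $a=\zeta(\theta_0)$ and $b=-\zeta(\theta_1)$, and assume $b\ge0$. Then*

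$$
a\ge S(K)+\tfrac23K-\varepsilon,\qquad b\le S(K)+\varepsilon . \tag{2}
$$

**Proof.** Note that $0\le-\zeta'\le g$. One-sided derivatives with respect to $u$ are marked by $\pm$. The chain rule for the convex function $U$ holds almost everywhere with either of them.

*Ascent.* Let $\theta_*$ be the first time at which $u=K$. Then $\zeta(\theta_*)\ge K$, since otherwise $u$ would be strictly decreasing just before $\theta_*$. Hence $\zeta\ge K$ on $[\theta_0,\theta_*]$.

Solve $w'=\zeta-w$ backwards from $w(\theta_*)=K$. The function $e^\theta(u-w)$ is nonincreasing, so $w\le u<K$ before $\theta_*$. Consequently $w'>0$ there, and $w$ vanishes at some $\theta_a\in[\theta_0,\theta_*)$.

For this part of the proof, redefine $\zeta$ after $\theta_*$ by $\zeta'=-\partial_-G(\theta,K)$. Put

$$
B(\theta)=\frac1\Theta\int_\theta^{\theta+\Theta}\zeta(r)\,dr ,\qquad\text{so that}\qquad \zeta-\varepsilon\le B\le\zeta .
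$$

For $\theta_a<\theta\le r\le\theta_*$, one has $u(r)\ge w(r)\ge w(\theta)$, and so $-\zeta'(r)\ge\partial_-G(r,w(\theta))$. The same inequality holds for $r>\theta_*$. Integrating it over one period gives $B'\le-U'_-(w)$.

On $(\theta_a,\theta_*)$, the function $v=B+\varepsilon-w$ therefore satisfies

$$
v\ge w'>0,\qquad v'\le-U'_-(w)-w' .
$$

With $N=(v^2+2U(w))^{1/2}$, this yields $NN'\le-vw'$. In particular, $N\ge N(\theta_*)\ge S(K)$. By convexity,

$$
2U(w)\le\frac wK\,S(K)^2\le\frac wK\,N^2 ,
$$

so $v\ge N\sqrt{1-w/K}$. It follows that $N'\le-w'\sqrt{1-w/K}$, and hence

$$
a+\varepsilon\ge v(\theta_a)=N(\theta_a)\ge S(K)+\int_0^K\sqrt{1-w/K}\,dw=S(K)+\tfrac23K .
$$

*Descent.* Return to the original $\zeta$ and choose $\theta_b$ with $\zeta(\theta_b)=0$. On $[\theta_b,\theta_1]$, the function $\beta=-\zeta$ is nonnegative and $u'\le-\beta$. Extend $\beta$ by the constant $b$ after $\theta_1$, and now let $B(\theta)=\Theta^{-1}\int_\theta^{\theta+\Theta}\beta(r)\,dr$.

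Since $u$ is nonincreasing on $[\theta_b,\theta_1]$, the preceding argument gives $0\le B'\le U'_+(u)$. Moreover, $(B-\varepsilon)_+\le\beta\le-u'$. Thus $\frac12(B-\varepsilon)_+^2+U(u)$ is nonincreasing. Because $B(\theta_b)\le\varepsilon$ and $B(\theta_1)=b$, one obtains $(b-\varepsilon)_+^2\le2U(K)$. ∎

The main result can now be stated.

**Proposition 3.** *Under Assumption 1, let $(p,z_p)$ be any $T$-periodic solution of (1) and let $(x,z)$ be any solution. Then*

$$
\limsup_{t\to\infty}|x-p|\le\Big(\frac{19\,k_2T}{k_1}\Big)^2,\qquad \limsup_{t\to\infty}|z-z_p|\le\frac{76\,k_2^2T}{k_1^2}. \tag{3}
$$

**Proof.** The deviations $y=x-p$ and $\zeta=z-z_p$ are bounded and satisfy

$$
\dot y=\zeta-k_1f,\qquad \dot\zeta=-k_2(s-s_p),\qquad f\triangleq\lceil x\rfloor^{1/2}-\lceil p\rfloor^{1/2}. \tag{4}
$$

In particular, $y$ is continuously differentiable. Whenever $y>0$,

$$
\frac{y}{\sqrt{|x|}+\sqrt{|p|}}\le f\le\sqrt{2y},\qquad 0\le(s-s_p)\sqrt y\le2f . \tag{5}
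$$

For the last inequality, note that $s\ne s_p$ forces $p\le0\le x$, and then $f\ge\sqrt y$. Symmetric statements hold for $y<0$.

*Step 1: deviations of eventually constant sign.* Suppose that $y>0$ for all large $t$. Then $\zeta$ decreases to a limit $\zeta_\infty$, which must be nonnegative.

If $\zeta_\infty>0$, then (4) and (5) imply that eventually $y\ge\eta$ for some $\eta>0$. Thus $s=1$ wherever $p>-\eta$, and in each period $\zeta$ decreases by at least

$$
k_2\int_{[0,T]\cap\{p>-\eta\}}(1-s_p)\,dt .
$$

This number is positive. Otherwise $p$ would take no value in $(-\eta,0)$. Since $p$ has a zero, this would give $p\ge0$ and $s_p=1$ almost everywhere, contrary to Fact 2. A fixed decrease in every period contradicts the boundedness of $\zeta$.

Hence $\zeta_\infty=0$. By (5), $f\ge c\,y$ for some $c>0$, so $y\to0$ and (3) holds. The case $y<0$ is symmetric.

From now on, suppose that $y$ has arbitrarily large zeros. Let $\bar Y=\limsup|y|$, fix $Y>\bar Y$, and consider only times late enough that $|y|\le Y$.

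*Step 2: the integrator deviation.* During a positive excursion of $y$, the function $\zeta$ is nonincreasing and $\dot y<\zeta$. So $\zeta$ starts at a value $a>0$ and ends at a value $-b\le0$. Call $a$ the entry speed and $b$ the exit speed, and use the symmetric convention for negative excursions.

Since $\dot y=\zeta$ at the zeros of $y$, every late excursion is immediately preceded by one of opposite sign. The exit speed of that predecessor is the entry speed of the given excursion.

Once $\zeta$ has reached zero in a positive excursion, $\dot y\le-k_1f$. Then (5) gives

$$
-\dot\zeta\le\frac{2k_2f}{\sqrt y}\le-\frac{4k_2}{k_1}\,\frac{d}{dt}\sqrt y .
$$

All late exit speeds, and hence all late entry speeds, are thus at most $4k_2\sqrt Y/k_1$. The function $\zeta$ is monotone in each excursion, and each zero of $y$ with $\zeta\neq0$ ends an excursion. Therefore, eventually,

$$
|\zeta|\le4k_2\sqrt Y/k_1 . \tag{6}
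$$

*Step 3: reduction to unit damping.* Let $\nu(t)$ be the indicator function of $\{|p(t)|\le Y\}$. Put

$$
m=\int_0^T\nu\,dt>0,\qquad \lambda=\frac{k_1}{(1+\sqrt2)\sqrt Y}.
$$

When $\nu=1$, one has $|x|\le2Y$. So (5) gives $k_1f\ge\lambda\nu y$ for $y>0$, and the reverse inequality for $y<0$. When $\nu=0$, one has $s=s_p$. Hence

$$
-\dot\zeta\in\partial_yG_0(t,y),\qquad G_0(t,y)\triangleq k_2\nu(t)\big(|p(t)+y|-|p(t)|-s_p(t)y\big).
$$

The function $G_0$ is nonnegative, $T$-periodic in $t$ and convex in $y$. It vanishes at $y=0$.

Let

$$
h(t)=\int_{-\infty}^t\exp\Big(-\lambda\int_r^t\nu\Big)dr ,
$$

which is the positive $T$-periodic solution of $\dot h=1-\lambda\nu h$. Introduce the variables $u=y/h$ and $\theta=\int_0^tdr/h(r)$. Since $\dot h/h$ has zero mean, the period in the new time is

$$
\Theta=\int_0^T\frac{dt}{h}=\lambda m,\qquad\text{and so}\qquad \min h\le\frac{T}{\lambda m}. \tag{7}
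$$

Denoting $d/d\theta$ by a prime and setting $G(\theta,u)=G_0(t,h(t)u)$, one obtains

$$
u'=\zeta-u-(k_1f-\lambda\nu y),\qquad -\zeta'\in\partial_uG(\theta,u).
$$

Proposition 2 therefore applies to the positive excursions and, after a change of sign, to the negative ones. The respective impulses are

$$
\varepsilon_\pm=k_2\int_0^T\nu\,(1\mp s_p)\,dt,\qquad \varepsilon_++\varepsilon_-=2k_2m .
$$

*Step 4: three consecutive excursions.* Take a late positive excursion of $u$ with height $K$ and entry speed $a$. Let $a_1$ be the entry speed of the negative excursion before it. Let $K_1$ be the height of the positive excursion before that one. Applying (2) to the three excursions, with $S$ defined on the positive side, gives

$$
S(K)+\tfrac23K-\varepsilon_+\le a,\qquad a\le a_1+2\varepsilon_-,\qquad a_1\le S(K_1)+\varepsilon_+ .
$$

Hence $S(K)+\frac23K\le S(K_1)+4k_2m$.

Suppose that $\bar K=\limsup u>0$. Choose excursions whose starting times tend to infinity and whose heights tend to $\bar K$. The starting times of their predecessors also tend to infinity, so $\limsup K_1\le\bar K$. As $S$ is continuous and nondecreasing, the terms in $S$ cancel in the limit, leaving $\bar K\le6k_2m$. By symmetry,

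$$
\limsup|u|\le6k_2m . \tag{8}
$$

*Step 5: return to the original variables.* Along the times at which $h$ is minimal, (7) and (8) give

$$
\limsup|y|\le\frac{6k_2T}{\lambda}=6(1+\sqrt2)\,\kappa\sqrt Y .
$$

Such a time occurs in every period. By (4), $\frac{d}{dt}|y|\le|\zeta|$, so (6) shows that $|y|$ grows by at most $4\kappa\sqrt Y$ within one period. Thus

$$
\bar Y\le(10+6\sqrt2)\,\kappa\sqrt Y\le19\,\kappa\sqrt Y .
$$

Letting $Y\downarrow\bar Y$ in this inequality and in (6) proves (3). ∎

**Remark 1.** The perturbation affects (7) and (8) only through $m$, the time per period that the reference spends near the switching line. The integral term can drive the deviation only during that time. The same time supplies a proportional amount of damping, and so $m$ cancels.

**Remark 2.** Proposition 3 applies to any subharmonic or aperiodic motion that the loop may have. It also bounds the difference between two runs, or between two cycles of one run, asymptotically by $2(19\kappa)^2$.

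## 4 Tuning guidelines

It remains to bound the periodic response itself. In this section, $d$ is also assumed to be Lipschitz with $|\dot d|\le L$, where $L>k_2$. Put

$$
H=T/2,\qquad \mu=L-k_2,\qquad M=L+k_2 .
$$

For $\alpha\ge0$, define $v_\alpha$ and $X_\alpha$ on $[0,H]$ by

$$
v_\alpha(t)=\min\{\alpha+\mu t,\;-\alpha+M(H-t)\},\qquad \dot X_\alpha=-k_1\sqrt{(X_\alpha)_+}+v_\alpha,\quad X_\alpha(0)=0 . \tag{9}
$$

Since $v_0\ge0$, one has $X_0(H)\ge0$. For $\alpha\ge MH/2$, one has $\int_0^Hv_\alpha\,dt\le0$ and $X_\alpha(H)<0$. Hence $\alpha\mapsto X_\alpha(H)$ has a largest zero $\alpha_*\in[0,MH/2)$, beyond which it is negative. Denote the corresponding functions by $v_*$ and $X_*$, and let

$$
W\triangleq\max X_* .
$$

**Proposition 4.** *Let $k_1>0$ and $0<k_2<L$. For every $T$-periodic $d$ with $|\dot d|\le L$, every $T$-periodic solution satisfies $|p|\le W$. The bound is attained when $d$ is the symmetric triangular wave with slopes $\pm L$. Furthermore,*

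$$
\frac{\mu^2T^2}{64(k_1^2+4\mu)}\le W\le\frac{(k_2+L)T^2}{32}, \tag{10}
$$

*and $W$ tends to the right-hand side as $k_1\to0$.*

**Proof.** *Attainment.* The function $v_*$ starts at $\alpha_*$ and has slope $\mu$ up to some $t_1\in(0,H)$. It then has slope $-M$ and ends at $-\alpha_*$. Thus $v_*$ is first positive and then possibly negative. In the first phase $X_*$ is positive, and in the second it decreases strictly to $X_*(H)=0$. So $X_*>0$ on $(0,H)$.

On $[0,H]$, put $p=X_*$, $z_p=k_2(H/2-t)$ and $d=v_*-z_p$. Extend all three functions so that a shift by $H$ changes their sign. The result is a $T$-periodic solution of (1). The slope $\dot d$ equals $L$ and $-L$ on alternate intervals of length $H$.

*Crossing speeds.* Now consider any admissible $d$ and any $T$-periodic solution, and put $v=z_p+d$. During a positive excursion,

$$
\dot p=-k_1\sqrt p+v,\qquad -M\le\dot v\le\mu .
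$$

Let $A$ be the maximum of $|v|$ over the zeros of $p$. It will be shown that $A\le\alpha_*$.

If $A>0$, the maximum is attained at the end of an excursion. By Facts 1 and 2, this excursion may be taken to be positive and to occupy $(H-\tau,H)$, with $\tau\le H$. Then $0\le v(H-\tau)\le A$ and $v(H)=-A$. The slope bounds give $v\le v_A$ on this interval.

In particular, $v_A(H-\tau)\ge0$. By concavity, $v_A\ge0$ on $[0,H-\tau]$, so $X_A(H-\tau)\ge0$. Fact 3 now gives $X_A(H)\ge p(H)=0$, and therefore $A\le\alpha_*$.

*Domination.* Translate any positive excursion to $(0,\tau)$. The difference $v_*-v$ is initially nonnegative. It is nondecreasing before $t_1$ and nonincreasing afterwards. So there is $t_2\le\tau$ such that it is nonnegative on $[0,t_2]$ and negative on $(t_2,\tau]$.

Fact 3 gives $X_*\ge p$ on $[0,t_2]$. On $(t_2,\tau]$, the function $X_*-p$ has a negative derivative at each of its zeros. If it became negative, it would remain so, contradicting $X_*(\tau)\ge0=p(\tau)$. Thus $p\le X_*\le W$ on the excursion. Negative excursions are symmetric.

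*Upper estimate.* At a critical point of $X_*$ in $(0,H)$, the one-sided second derivatives equal the slopes of $v_*$. A critical point in $(0,t_1]$ would have $X_*$ decreasing just before it. It would therefore be preceded by a local maximum in $(0,t_1)$, which is impossible as $\mu>0$. Every critical point in $(t_1,H)$ is a strict maximum. Hence there is exactly one critical point.

Each level $\eta\in(0,W)$ is thus crossed at two times $t_-<t_+$, with nonzero slopes. Let $\ell(\eta)=t_+-t_-$. The damping terms at the two times are equal, so

$$
\dot X_*(t_-)+|\dot X_*(t_+)|=v_*(t_-)-v_*(t_+)\le M\ell .
$$

As in the level-set method of [13], it follows that

$$
-\ell'(\eta)=\frac1{\dot X_*(t_-)}+\frac1{|\dot X_*(t_+)|}\ge\frac4{M\ell}.
$$

Integration gives $H^2\ge8W/M$, which is the upper estimate.

For $\alpha<MH/2$, the integral of $v_\alpha$ is positive. Hence, as $k_1\to0$, one has $\alpha_*\to MH/2$ and $X_*\to Mt(H-t)/2$. This proves the limit statement.

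*Lower estimate.* On $[0,H/4]$, one has $v_*\ge\mu t$. By Fact 3, $X_*\ge c^2t^2$ there, where $c>0$ solves $2c^2+k_1c=\mu$. Finally, $\mu^2=c^2(2c+k_1)^2\le c^2(k_1^2+4\mu)$. Evaluation at $t=T/8$ gives the lower estimate. ∎

Let $W_\infty$ be the supremum of $\limsup|x|$ over all $T$-periodic $d$ with $|\dot d|\le L$ and over *all* solutions of (1).

**Proposition 5.** *For $k_1>0$ and $0<k_2<L$,*

$$
W\le W_\infty\le W+(19k_2T/k_1)^2 . \tag{11}
$$

*If also $k_1^2\ge k_2$ and $L\ge2k_2$, then $W_\infty\le(1+Ck_2/L)\,W$, where $C$ is an absolute constant.*

**Proof.** Inequality (11) follows from Propositions 1, 3 and 4. By (10),

$$
\frac{\kappa^2}{W}\le64\Big(\frac{k_2^2}{\mu^2}+\frac{4k_2^2}{k_1^2\mu}\Big).
$$

Under the additional conditions, $\mu\ge k_2$ and $\mu\ge L/2$. The right-hand side is then at most $640\,k_2/L$. ∎

The gains can accordingly be selected from two separate specifications.

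- A tolerance $\eta_r$ on the asymptotic deviation from the periodic response is met whenever $k_1\ge19k_2T/\sqrt{\eta_r}$. Only the period of the perturbation has to be known.
- A tolerance $\eta_a$ on the ultimate error is met whenever $W+(19\kappa)^2\le\eta_a$. The number $W$ is obtained from the scalar problem (9), or bounded by (10).

**Remark 3.** The condition $k_1\ge1.8\sqrt{k_2}$ used in [4] implies $k_1^2\ge k_2$. Uniformly over such tunings, the triangular wave gives the worst ultimate error up to a factor that tends to one as $k_2/L\to0$.

## 5 Worst-case examples

Two constructions show that the bound on $x-p$ in Proposition 3 has the correct order for every tuning.

**Proposition 6.** *Let $k_1,k_2,T>0$.*

*(a) There is a $T$-periodic $d\in\mathcal C^\infty$ for which (1) has two $T$-periodic solutions satisfying*

$$
\max|x-p|\ge\Big(\frac{k_2T}{k_1+7\sqrt{k_2}}\Big)^2 .
$$

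*(b) If $k_1\le\sqrt{k_2}/10$, there is a sinusoidal $d$ of period $T$ for which (1) has a subharmonic solution satisfying $\limsup|x-p|\ge(\kappa/45)^2$ for every $T$-periodic function $p$.*

*Consequently, the constant $19$ in (3) cannot be replaced by one below $1/71$ for any choice of gains. If $k_1\ge1.8\sqrt{k_2}$, it cannot be replaced by one below $1/5$.*

**Proof.** (a) By Fact 1, it suffices to construct an example for one period $T=2H$, which will be chosen below. Let $\xi$ be a solution of

$$
\dot\xi=-k_1\lceil\xi\rfloor^{1/2}+k_2(2-|t|),\qquad \xi(0)=0,\qquad |t|<2 .
$$

It has the sign of $t$ and is smooth for $t\ne0$. Put $\eta=\xi(1)$ and $Y=-\xi(-1)$. Clearly $0<\eta\le3k_2/2$.

For $0<r\le1$, the function $\chi(r)=-\xi(-r)$ satisfies $\chi'=k_1\sqrt\chi+F'$, where $F=k_2(2r-r^2/2)$. Hence $\chi\ge F$ and $(\sqrt\chi)'\le k_1/2+(\sqrt F)'$. This gives

$$
\sqrt{3k_2/2}\le\sqrt Y\le k_1/2+\sqrt{3k_2/2}. \tag{12}
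$$

The functions $x,p,z,z_p,d$ will all change sign under a shift by $H>1$. Set $z(t)=k_2(H/2-|t|)$ on $[-H,H]$ and $z_p(t)=z(t-1)$. For small $\delta>0$, set on $[-\delta,1+\delta]$

$$
x=\xi(t),\qquad p=\xi(t-1),\qquad d=k_2(2-H/2).
$$

Both pairs solve (1) on this interval. The sign rule determines the functions near $t=H$ as well. It remains to join the two pieces on $[1+\delta,H-\delta]$, keeping $x$ and $p$ positive.

On $(1,H)$, one has $z-z_p=-k_2$. With $y=x-p$ and $\Sigma=\sqrt x+\sqrt p$, the two trajectories correspond to the same perturbation exactly when

$$
\dot y=-k_2-k_1y/\Sigma . \tag{13}
$$

Conversely, a smooth solution of (13) with $\Sigma>\sqrt{|y|}$ defines smooth positive functions through

$$
\sqrt x=\tfrac12(\Sigma+y/\Sigma),\qquad \sqrt p=\tfrac12(\Sigma-y/\Sigma).
$$

The two prescribed pieces satisfy (13), with $y(1)=\eta$ and $y(H)=-Y$.

Continue $\Sigma$ smoothly forwards from $1+\delta$ and backwards from $H-\delta$, raising it in each case to a large constant $N$. Determine $y$ from (13). While $\Sigma>\sqrt{|y|}$, one has $|\dot y|\le k_2+k_1\sqrt{|y|}$, independently of $N$. So sufficiently short transitions preserve $\Sigma>\sqrt{|y|}$ and change $y$ arbitrarily little.

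Between the transitions, keep $\Sigma=N$. There $y$ decreases at a rate close to $k_2$, and $H$ is chosen so that the two pieces of $y$ meet. As $\delta\to0$, the transitions shorten and $N\to\infty$, one obtains

$$
H\to1+(\eta+Y)/k_2 .
$$

Define $d=\dot x+k_1\sqrt x-z$ on $(1,H)$. It is smooth and agrees with the prescribed constants near both ends. Both pairs are therefore $T$-periodic solutions for one smooth perturbation, and $x(0)-p(0)=Y$. By (12),

$$
\lim\frac{\sqrt Y}{T}=\frac{k_2\sqrt Y}{2(k_2+\eta+Y)}\ge\frac{k_2}{5k_2/\sqrt Y+2\sqrt Y}>\frac{k_2}{k_1+7\sqrt{k_2}} .
$$

(b) Put $\bar\tau=\sqrt{k_2}\,T/(2\pi k_1)$, which exceeds $3T/2$. Let $\tau=(n+\frac12)T$, where $n\ge1$ is the largest integer with $\tau\le\bar\tau$. Then $T\le2\tau/3$ and $\tau\ge3\bar\tau/5$. Take

$$
d(t)=\frac{\pi D}{T}\sin\frac{2\pi t}{T},\qquad 0\le D\le D_0\triangleq\frac{k_2\tau T}{4\pi}<\frac{k_2\tau^2}{18}.
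$$

On $[0,\tau]$, let $z=k_2(\tau/2-t)$ and solve $\dot x=-k_1\sqrt{x_+}+z+d$ with $x(0)=0$. Then

$$
x(t)=\frac{k_2}{2}\,t(\tau-t)+D\sin^2\frac{\pi t}{T}-k_1\int_0^t\sqrt{x_+}\,dr . \tag{14}
$$

This implies $x\le k_2\tau^2/4$, and so

$$
k_1\int_0^\tau\sqrt{x_+}\,dr\le\tfrac12k_1\sqrt{k_2}\,\tau^2\le D_0 .
$$

Hence $x(\tau)\le0$ for $D=0$, and $x(\tau)\ge0$ for $D=D_0$. By continuity, $D$ can be chosen so that $x(\tau)=0$. For this choice, (14) gives

$$
x(t)\ge\frac{k_2}{2}\,t(\tau-t)-\frac{k_2\tau^2}{18}. \tag{15}
$$

Thus $x>0$ on $[\tau/4,3\tau/4]$. Since $|d|\le k_2\tau/4$, the term $z+d$ is positive before $\tau/4$ and negative after $3\tau/4$. Together with $x(0)=x(\tau)=0$, this gives $x>0$ on all of $(0,\tau)$.

As $d(t+\tau)=-d(t)$, extending $x$ and $z$ by the same sign rule produces a solution of (1) with period $(2n+1)T$.

By (15), $x(\tau/2\pm T/4)\ge k_2\tau^2/18$. For $t_0=\tau/2+T/4$, one has $x(t_0+nT)=-x(\tau/2-T/4)$. Any $T$-periodic function takes the same value at $t_0$ and $t_0+nT$. At one of these two times, it therefore differs from $x$ by at least

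$$
\frac{k_2\tau^2}{18}\ge\frac{k_2\bar\tau^2}{50}\ge\Big(\frac{\kappa}{45}\Big)^2 .
$$

The same difference recurs every $(2n+1)T$.

The final statement follows from (a) when $k_1\ge\sqrt{k_2}/10$, and from (b) and Proposition 1 otherwise. ∎

**Remark 4.** By Fact 1, the example in (a) exists for arbitrarily small $T$ with the same gains and the same rate bound. The uniqueness of the limit cycle, stated in [4] for the regularised model, therefore does not extend to (1). For the discontinuous loop, a short period guarantees instead that all responses are asymptotically within $O(T^2)$ of each other, uniformly over the perturbation.

**Remark 5.** The sinusoid in (b) has rate at most $L=k_2^{3/2}/(4k_1)$. For this $L$, the ratio $W_\infty/((k_2+L)T^2)$ tends to infinity as $k_1\to0$. The second term in (11) cannot therefore be dropped in general.

## 6 Conclusions

The error of a super-twisting loop under a bounded periodic perturbation consists of a periodic response and a remainder. The worst-case asymptotic size of the remainder has order $(k_2T/k_1)^2$ for all positive gains, however large or abrupt the perturbation is. Under a rate bound $L>k_2$, the worst periodic response is produced by the triangular wave and is determined by a scalar boundary value problem. The two results give tuning rules that cover all solutions of the discontinuous loop.

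The constants in the repeatability estimate have not been optimised. The best constant and the exact value of $W_\infty$ remain open, and the effects of boundary layers and sampling have not been considered.
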